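# Confidence sequences of exactly optimal radius for misspecified Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neiswanger and Ramdas showed that a Gaussian process (GP) working model yields a confidence sequence (CS) for an unknown function even when the prior is wrong. Without a known function class, however, their set need not shrink. We construct a CS that lies inside theirs, has the same error level, and needs no function class. It is valid for every function and every acquisition rule. Whenever the working model predicts well enough, its root-mean-square radius over the first $t$ queries is at most
$$(1+o_P(1))\,\eta\,(2\log\log t/t)^{1/4},$$
where $\eta^2$ is the noise variance. One hierarchical GP prior achieves this for all functions on $[0,1]^d$ of Hölder smoothness above $d/2$. We prove that this radius is optimal, including its constant, even among procedures given a correct Hölder ball of any smoothness below $d/2$. The optimal constant is smaller than the one suggested by the law of the iterated logarithm.

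## 1 Introduction

Bayesian optimization (BO) chooses noisy queries of an unknown function $f^*$ with the help of a GP model. Neiswanger and Ramdas (2021, Proposition 1) turned such a model into a frequentist CS by thresholding the ratio of prior to posterior. The prior may be wrong, but the user must supply a class $\mathcal F$ containing $f^*$. Each choice has a drawback:

- a small class, such as a ball in a reproducing kernel Hilbert space (RKHS), may miss $f^*$;
- a large class, such as a Lipschitz ball in high dimension, gives sets that shrink very slowly;
- the class of all functions gives sets that do not shrink when the queries are distinct.

**We remove the need for $\mathcal F$, and determine the cost of doing so up to a factor $1+o(1)$.** Our CS is built from a ball around the model's one-step predictions, with a radius computed from the residuals. The ball remains valid if the kernel and its hyperparameters are refitted at every step.

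**Outline.** Table 1 summarizes the results, and Section 2 fixes notation. Section 3 constructs the CS and proves its coverage and size. Section 4 proves the matching lower bound. Section 5 treats the choice of predictions and inference away from the queries. Section 6 discusses related work and open questions.

| | No class known | Hölder ball of smoothness $s<d/2$ known |
|---|---|---|
| Likelihood level sets, including Neiswanger and Ramdas's, on well-separated queries (Proposition 1) | $\ge(1-o(1))\eta$ | $\gtrsim t^{-s/(2d)}$ |
| Our ball, under every acquisition rule (Theorem 1, Corollary 1) | $\sim\eta(2\log\log t/t)^{1/4}$ | same |
| Any CS, under a worst-case rule, along a subsequence (Theorem 2) | $\ge(1-\varepsilon)\eta(2\log\log t/t)^{1/4}$ | same |

*Table 1: Radii at a function $f^*$ whose smoothness exceeds $d/2$, a fact not revealed to the procedure. In the last column, $f^*$ is interior to the known ball.*

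## 2 Mathematical background

**Observations.** Let $f^*$ be a measurable function on $\mathcal X\subseteq\mathbb R^d$, and let $\{\mathcal D_t\}$ be a filtration. An acquisition rule selects a predictable (that is, $\mathcal D_{t-1}$-measurable) point $X_t$. We observe the $\mathcal D_t$-measurable response
$$Y_t=f^*(X_t)+\epsilon_t,\qquad \epsilon_t\mid\mathcal D_{t-1}\sim\mathcal N(0,\eta^2).$$
As in Neiswanger and Ramdas, $\eta$ is known. We rescale so that $\eta=1$, and condition on $\mathcal D_0$ so that $X_1$ is fixed.

**Ville's inequality.** If $\{M_t\}$ is a nonnegative supermartingale and $x>0$ is $\mathcal D_u$-measurable, then (Ville, 1939)
$$\Pr(\exists t\ge u:M_t\ge x\mid\mathcal D_u)\le M_u/x.$$

**Confidence sequences and radii.** Data-dependent sets $\{C_t\}$ form a CS of level $\alpha$ over $\mathcal F$ if $\Pr_f(\exists t:f\notin C_t)\le\alpha$ for all $f\in\mathcal F$. At time $t$, the *ball* with center $c\in\mathbb R^t$ and radius $r$ is
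$$\Big\{f:\frac1t\sum_{i\le t}(f(X_i)-c_i)^2\le r^2\Big\}.$$
The radius of a set is the infimum of the radii of balls containing it.

**The prior-posterior ratio.** Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. Write $\mathcal L_t(f)=\prod_{i\le t}\phi(Y_i-f(X_i))$. For a working prior $\Pi$, put
$$R_t(f)=\int\frac{\mathcal L_t(g)}{\mathcal L_t(f)}\,\Pi(dg),\qquad C_t=\{f\in\mathcal F:R_t(f)<1/\alpha\}.\tag{1}$$
Neiswanger and Ramdas show that $R_t(f^*)$ is a martingale, and hence that $\{C_t\}$ is a CS of level $\alpha$.

**Hölder balls.** On $[0,1]^d$, let $\mathcal H(f^*,s,b)=\{f^*+g:\|g\|_{C^s}\le b\}$. We use a standard scaling fact. Suppose $g$ is a sum of disjointly supported smooth bumps of fixed shapes, with amplitudes $a_j$ and widths $h_j\le1$. Then
$$\|g\|_{C^s}\le C\max_j|a_j|h_j^{-s}.\tag{2}$$
This holds because each bump obeys the bound, and any two points meet at most two supports.

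## 3 Deriving a confidence sequence without a function class

The set (1) is a *likelihood level set*: it consists of the $f\in\mathcal F$ for which $\mathcal L_t(f)$ exceeds a data-dependent threshold. So are the more general sequential likelihood mixing sets of Kirschner et al. (2025). We first show that no choice of threshold makes such sets small. The mechanism is the overfitting of least squares over large classes (Birgé and Massart, 1993).

**Proposition 1.** *Almost surely, for all large $t$, every likelihood level set containing $f^*$ has radius at least*

1. *$1-o(1)$, if $\mathcal F$ contains all measurable functions and the queries are distinct;*
2. *$c\,t^{-s/(2d)}$, if $\mathcal F\supseteq\mathcal H(f^*,s,b)$ and $X_1,\dots,X_t$ are $at^{-1/d}$-separated. Here $c=c(a,b,s,d)>0$.*

*Proof.* In case 1, a function with values $f^*(X_i)+2\epsilon_i$ has the same likelihood as $f^*$. Its root-mean-square distance from $f^*$ tends to $2$.

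In case 2, let $h=c_1t^{-s/d}$ with $c_1$ small. By (2), some $g_0$ with $\|g_0\|_{C^s}\le b/2$ has $g_0(X_i)=h\operatorname{sign}(\epsilon_i)$ for $i\le t$. Let $g=g_0\pm\sqrt h/2$, using the sign of $\sum_{i\le t}\epsilon_i$. For large $t$ we have $f^*+g\in\mathcal F$ and
$$\log\frac{\mathcal L_t(f^*+g)}{\mathcal L_t(f^*)}\ge h\sum_{i\le t}|\epsilon_i|-\frac t2\Big(h+\frac{\sqrt h}2\Big)^2=th\Big(\sqrt{2/\pi}-\frac18+o(1)\Big)>0.$$
So the set contains $f^*+g$, whose distance from $f^*$ is at least $\sqrt h/2-h$. ∎

A smaller set must therefore also reject functions that fit the data too well.

### 3.1 Constructing the residual martingales

Let $m_i$ be any predictable guess for $f^*(X_i)$, such as the current GP posterior mean. Define
$$e_i=Y_i-m_i,\qquad \delta_i=f^*(X_i)-m_i,\qquad L_t(f)=\sum_{i\le t}(f(X_i)-m_i)^2,\qquad L_t=L_t(f^*).$$
The residual $e_i$ is observed. The error $\delta_i$ is unknown to the user, but it is predictable. For $\lambda>0$, put
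$$E_i(\lambda)=\sqrt{1+2\lambda}\,\exp\Big(\frac{\lambda\delta_i^2}{1+2\lambda}-\lambda e_i^2\Big).$$

**Lemma 1.** *We have $\mathbb E[E_i(\lambda)\mid\mathcal D_{i-1}]=1$ and*
$$\log E_i(\lambda)\ge\frac{\lambda}{1+2\lambda}\delta_i^2-\lambda(e_i^2-1)-\lambda^2.\tag{3}$$

*Proof.* Given $\mathcal D_{i-1}$, the residual has law $\mathcal N(\delta_i,1)$. Completing the square shows that $E_i(\lambda)$ is the likelihood ratio of $\mathcal N\big(\frac{\delta_i}{1+2\lambda},\frac1{1+2\lambda}\big)$ to this law, so its mean is one. Inequality (3) follows from $\frac12\log(1+2\lambda)\ge\lambda-\lambda^2$. ∎

### 3.2 Constructing the confidence sequence

The usual way to use Lemma 1 is to divide $\alpha$ among the roughly $\log t$ dyadic epochs before time $t$ (Howard et al., 2021). We spend error probability only on epochs in which $L_t$ exceeds the noise scale $\sqrt t$. When the predictions are good, a second martingale certifies that there are at most about $\sqrt{\log t}$ such epochs. This halves the $\log\log t$ term.

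Let $k=k(t)=\lceil\log_2t\rceil$, and define the observable quantities
$$S_t=\max_{0\le u\le t}\sum_{i=u+1}^t(e_i^2-1),\qquad T_t=\sum_{i\le t}\frac{e_i^2-1}{\sqrt i},\qquad H_t=\sum_{i\le t}\frac1i.$$
With minima taken over integers $j\ge1$, and $T_t^+=\max(T_t,0)$, set
$$\hat A_t=3\min_j\Big\{T_t^++\frac{H_t}j+j\log\frac{2j(j+1)}\alpha\Big\},\qquad \hat N_t=1+\min\{k,4\hat A_t\},$$
$$\ell_t=\log\frac{4\hat N_t(1+\log\hat N_t)^2}{\alpha},\qquad\lambda_{kj}=j2^{-k/2},$$
$$U_t=2^{k/2}+\min_j\,(1+2\lambda_{kj})\Big(S_t+\lambda_{kj}t+\frac{\ell_t+\log(j(j+1))}{\lambda_{kj}}\Big).\tag{4}$$
Our ball is $B_t(\alpha)=\{f:L_t(f)\le U_t\}$, with radius $r_t=\sqrt{U_t/t}$.

**Theorem 1.** *Fix $\alpha\in(0,1)$, any measurable $f^*$, any acquisition rule and any predictable $\{m_i\}$.*

**(a) Coverage.** *$\Pr(\exists t:f^*\notin B_t(\alpha))\le\alpha$.*

**(b) Size.** *We always have $U_t\le(1+o(1))L_t+(2+o_P(1))\sqrt{t\log\log t}$. If*
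$$\sum_{i\ge1}\delta_i^2/\sqrt i<\infty\quad\text{almost surely},\tag{5}$$
*then*
$$r_t=(1+o_P(1))\,(2\log\log t/t)^{1/4}.\tag{6}$$

**(c) Domination.** *Suppose $g(X_1)$ is Gaussian with variance $\sigma^2>0$ when $g\sim\Pi$. Put*
$$\alpha_0=2\sup_{u>0}\Big\{\alpha\,\bar\Phi\big(u/\sqrt{1+\sigma^2}\big)-\bar\Phi(u)\Big\}.$$
*Then $\alpha_0>0$, and with $C_t$ as in (1), the sets $C_t\cap B_t(\alpha_0)$ form a CS of level $\alpha$ over $\mathcal F$.*

The limit (6) does not depend on the level, so it also bounds the radius of the intersection in (c). Condition (5) affects only the size of the ball, and the user need not verify it.

*Proof of (a).* **Step 1: a weighted error bound.** Let $A_t=\sum_{i\le t}\delta_i^2/\sqrt i$. For each $j\ge1$, apply Ville's inequality to $\prod_{i\le t}E_i(1/(j\sqrt i))$ with threshold $2j(j+1)/\alpha$. The failure probabilities sum to at most $\alpha/2$. Outside the failure event, (3) and $1+2/(j\sqrt i)\le3$ give
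$$\frac{A_t}{3j}\le\frac{T_t}j+\frac{H_t}{j^2}+\log\frac{2j(j+1)}\alpha\qquad\text{for all }j,t.$$
Hence $A_t\le\hat A_t$ for all $t$.

**Step 2: counting active epochs.** For $k\ge0$, let $\tau_k=\inf\{i:L_i>2^{k/2}\}$. Call $k$ *active* if $\tau_k\le2^k$. Let $N_k$ be the number of active indices in $\{0,\dots,k\}$. An active index $l$ satisfies $2^{-l/2}L_{2^l}>1$. Thus, for $k=k(t)$,
$$N_k\le1+\sum_{l<k}2^{-l/2}L_{2^l}\le1+\sum_{i\le t}\delta_i^2\sum_{l:\,2^l\ge i}2^{-l/2}\le1+4A_t.$$
Also $N_k\le k+1$. So $N_{k(t)}\le\hat N_t$ for all $t$, outside the failure event of Step 1.

**Step 3: spending on active epochs.** Let $w(n)=1/(2n(1+\log n)^2)$. Comparison with an integral gives $\sum_{n\ge1}w(n)\le1$.

Since $L_i$ is predictable, $\{\tau_k=i\}\in\mathcal D_{i-1}$. On this event $\tau_l\le i$ for every $l\le k$, so $N_k$ is also determined by $\mathcal D_{i-1}$. Let $F_{kj}$ be the event that $k$ is active and
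$$\prod_{i=\tau_k}^tE_i(\lambda_{kj})\ge\frac{2j(j+1)}{\alpha\,w(N_k)}\qquad\text{for some }t\ge\tau_k.$$
Apply the conditional Ville inequality on each event $\{\tau_k=i\}$ with $i\le2^k$. This gives
$$\Pr(F_{kj})\le\frac{\alpha}{2j(j+1)}\,\mathbb E\big[w(N_k)\mathbf 1\{k\text{ active}\}\big].$$
Distinct active indices have distinct values of $N_k$. Therefore $\sum_{k,j}\Pr(F_{kj})\le\alpha/2$.

**Step 4: conclusion.** Suppose no failure event occurs. Fix $t$ and let $k=k(t)$. If $L_t\le2^{k/2}$, then $L_t\le U_t$. Otherwise $\tau_k\le t\le2^k$, so $k$ is active. Steps 2 and 3 then give
$$\sum_{i=\tau_k}^t\log E_i(\lambda_{kj})\le\ell_t+\log(j(j+1))\qquad\text{for every }j.$$
By (3) and the definition of $S_t$, the sum $\sum_{i=\tau_k}^t\delta_i^2$ is at most the minimum in (4). Adding $L_{\tau_k-1}\le2^{k/2}$ gives $L_t\le U_t$. ∎

*Proof of (b).* Since $1\le\hat N_t\le k+1$, we have deterministically
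$$1\le\ell_t\le(1+o(1))\log\log t.$$
Choose $j=\lceil(\ell_t2^k/t)^{1/2}\rceil$ in (4). Then $j\le1+\sqrt{2\ell_t}$ and $0\le\lambda_{kj}-\sqrt{\ell_t/t}\le t^{-1/2}$. In particular, $\lambda_{kj}\to0$ and $\log(j(j+1))/\lambda_{kj}=O(\sqrt t)$. This proves the upper bound in
$$2\sqrt{t\ell_t}\le U_t\le(1+o(1))\big(S_t+2\sqrt{t\ell_t}\big)+O(\sqrt t).\tag{7}$$
The lower bound is the arithmetic-geometric mean inequality.

Let $W_u=\sum_{i\le u}(\epsilon_i^2-1)$ and $V_u=\sum_{i\le u}\delta_i\epsilon_i$. Expanding $e_i^2$ gives
$$S_t\le L_t+2\max_{u\le t}|W_u|+4\max_{u\le t}|V_u|.$$
Kolmogorov's inequality gives $\max_{u\le t}|W_u|=O_P(\sqrt t)$. For fixed $t$, apply Ville's inequality to the martingales $\exp(\pm V_u/\sqrt t-L_u/(2t))$. With probability at least $1-2e^{-y}$, it yields $\max_{u\le t}|V_u|\le L_t/(2\sqrt t)+y\sqrt t$. Hence
$$S_t\le(1+2/\sqrt t)L_t+O_P(\sqrt t),$$
which with (7) proves the first claim.

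Now assume (5). Kronecker's lemma gives $L_t=o(\sqrt t)$ almost surely, so $S_t=O_P(\sqrt t)$. Next,
$$T_t=A_t+2\sum_{i\le t}\frac{\delta_i\epsilon_i}{\sqrt i}+\sum_{i\le t}\frac{\epsilon_i^2-1}{\sqrt i}.$$
By Ville's inequality, the middle term is at most $A_\infty+2y$ with probability at least $1-e^{-y}$. The last term has mean zero and variance $2H_t$. Thus $T_t^+=O_P(\sqrt{\log t})$.

Taking $j=\lceil\sqrt{H_t}\rceil$ gives $\hat A_t=O_P(\sqrt{\log t}\,\log\log t)$. We also always have $\hat A_t\ge6\sqrt{H_t}$. Consequently $\ell_t/\log\log t\to1/2$ in probability. By (7), $U_t=(1+o_P(1))\sqrt{2t\log\log t}$, which is (6). ∎

*Proof of (c).* We have $\alpha_0>0$ because $\bar\Phi(u/\sqrt{1+\sigma^2})/\bar\Phi(u)\to\infty$.

Let $G=\{|Y_1-f^*(X_1)|>u\}$. Let $Q$ be the prior predictive law of $Y_1$, a Gaussian with variance $1+\sigma^2$. Whatever its mean, $Q(G)\ge2\bar\Phi(u/\sqrt{1+\sigma^2})$. The variable $R_1(f^*)$ is the density of $Q$ with respect to the true law of $Y_1$. Applying Ville's inequality from time one gives
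$$\Pr(\exists t:f^*\notin C_t)\le\Pr(G)+\alpha\,\mathbb E[R_1(f^*)\mathbf 1_{G^c}]=2\bar\Phi(u)+\alpha-\alpha Q(G).$$
Optimizing over $u$ bounds this by $\alpha-\alpha_0$. Part (a) at level $\alpha_0$ completes the proof. ∎

Part (c) reuses error probability that (1) loses by overshooting its threshold; Fischer and Ramdas (2024) exploit overshoot in sequential tests. The amount can be appreciable. In the simulation of Neiswanger and Ramdas, $\alpha=0.05$ and $\sigma^2/\eta^2=10$, and $u=3$ gives $\alpha_0>0.015$.

The constant in (6) cannot come from a deterministic boundary of the form $L_t\le\sum_{i\le t}(e_i^2-1)+u(t)$. When all $\delta_i$ vanish, the law of the iterated logarithm forces $\limsup u(t)/\sqrt{t\log\log t}\ge2$. Theorem 1 attains $\sqrt2$.

## 4 Deriving a matching lower bound

We now show that no further improvement is possible. The competing procedure may know the acquisition rule, and needs to be valid only under that rule and only on a small Hölder ball.

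**Theorem 2.** *Let $\mathcal X=[0,1]^d$, $0<s<d/2$, $b>0$ and $\varepsilon\in(0,1)$, and let $f^*$ be any measurable function. There is a nonrandomized acquisition rule with the following property. If balls with data-dependent centers $c_t$ and radii $\rho_t$ form a CS of level $\alpha$ over $\mathcal H(f^*,s,b)$ under this rule, then*
$$\limsup_{t\to\infty}\ \Pr\nolimits_{f^*}\Big(\rho_t\ge(1-\varepsilon)(2\log\log t/t)^{1/4}\Big)\ge1-\alpha.$$

The proof hides perturbations in slightly fewer than $\sqrt K$ of $K$ time blocks. Their presence cannot be detected, but a CS must cover all of them. We use the second-moment method for sparse mixtures (Ingster, 1997; Donoho and Jin, 2004). Steering the queries by the current estimate is in the spirit of Lattimore (2023).

*Proof.* Subtracting $f^*(X_i)$ from the responses and the centers reduces the problem to $f^*=0$. Write $P_0$ for the resulting law. Fix a small $\zeta\in(0,1/4)$ and an integer $p\ge2$ with $p(d/2-s)>1/4$. For $k\ge2$, set
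$$J_k=(k!)^{pd},\qquad M_k=(k!)^{pd-1},\qquad n_k=J_kM_k,\qquad v_k=\sqrt{2(1-4\zeta)(\log k)/n_k}.$$
Block $k$ consists of $n_k$ consecutive queries and ends at $t_k=n_2+\dots+n_k$. Then
$$t_k/n_k\to1,\qquad\log\log t_k\sim\log k,\qquad M_kv_k\to0,\qquad n_kv_k\to\infty.\tag{8}$$

**Step 1: the perturbations.** Split the cube $(2^{-k},2^{1-k})^d$ into $J_k$ cells of side $h_k=2^{-k}(k!)^{-p}$, with lower corners $z_{kj}$. Fix a smooth map $\psi:\mathbb R^d\to\mathbb R^2$, compactly supported in $(0,1)^d$, that equals $(\cos4\pi x_1,\sin4\pi x_1)$ on $[1/4,3/4]^d$. Its range contains every unit vector.

For a large integer $K$, let
$$g(x)=\sum_{K<k\le2K}I_k\sum_{j\le J_k}\big\langle\xi_{kj},\psi((x-z_{kj})/h_k)\big\rangle.$$
Here $\xi_{kj}\sim\mathcal N(0,v_k\mathrm{Id}_2)$ and $I_k\sim\text{Bernoulli}(\pi_K)$ are all independent, with $\pi_K=K^{-1/2-\zeta}$.

With probability at least $1-1/J_k$, we have $\max_j|\xi_{kj}|^2\le4v_k\log J_k$. By the choice of $p$,
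$$h_k^{-s}\sqrt{v_k\log J_k}=(k!)^{ps-pd/2+1/4}\,e^{O(k)}\to0.$$
So (2) shows that $\|g\|_{C^s}\le b$ with probability $1-o(1)$ as $K\to\infty$.

**Step 2: the acquisition rule.** In block $k$, visit the $J_k$ cells in turn and make $M_k$ queries in each. Before each query, compute the posterior $\mathcal N(\hat\xi,\Sigma)$ of the current cell's coefficient as if $I_k=1$. Query a point of the cell at which the rescaled $\psi$ equals a unit vector $u\perp\hat\xi$, with ties broken in a fixed way.

The precision $\Sigma^{-1}$ is $v_k^{-1}\mathrm{Id}_2$ plus at most $M_k$ rank-one projections. Hence, at all times,
$$\frac{v_k}{1+M_kv_k}\mathrm{Id}_2\preceq\Sigma\preceq v_k\mathrm{Id}_2.\tag{9}$$
Given $I_k=1$ and the past, $Y_i\sim\mathcal N(0,1+a_i)$ with $a_i=u^\top\Sigma u\le v_k$. The likelihood ratio of this law to $\mathcal N(0,1)$ is
$$(1+a_i)^{-1/2}\exp\Big(\frac{a_iY_i^2}{2(1+a_i)}\Big).\tag{10}$$

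Track the running product of (10) within the block. If it exceeds $k^\zeta$, *abort* the block: make its remaining queries at the origin, where $g=0$, and set $a_i=0$ for them. Let $\Lambda_k$ be the final product. It is the likelihood ratio of $I_k=1$ to $I_k=0$ for the block's data.

This rule does not depend on $K$. Under $P_0$ the blocks are independent and $\mathbb E_0\Lambda_k=1$.

**Step 3: the perturbations are undetectable.** Under $P_0$, the conditional variance of (10) is $(1-a_i^2)^{-1/2}-1$, which is at most $v_k^2$ for large $k$. The preceding running product has mean one, and is at most $k^\zeta$ whenever $a_i\ne0$. Summing the variances of the martingale increments gives
$$\operatorname{Var}_0(\Lambda_k)\le k^\zeta n_kv_k^2\le2k^\zeta\log k.$$
Let $\bar P_K$ be the law of the data up to $t_{2K}$ when $g$ is drawn as in Step 1. Its density with respect to $P_0$ is $\prod_{K<k\le2K}(1-\pi_K+\pi_K\Lambda_k)$. The second moment of this density is
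$$\prod_{K<k\le2K}\big(1+\pi_K^2\operatorname{Var}_0\Lambda_k\big)\le\exp\big(O(K^{-\zeta}\log K)\big)\to1.$$
Thus the total variation distance between $\bar P_K$ and $P_0$ on these data tends to zero.

**Step 4: most blocks may still be perturbed, given the data.** Call block $k$ *typical* if it is not aborted and $\Lambda_k\ge k^{-1/2+3\zeta/2}$. By Ville's inequality, the $P_0$-probability of aborting is at most $k^{-\zeta}$. Also,
$$\log\Lambda_k=\sum_i\frac{a_i(Y_i^2-1)}{2(1+a_i)}-\frac12\sum_i\Big(\log(1+a_i)-\frac{a_i}{1+a_i}\Big).$$
Under $P_0$ the first sum has mean zero and variance at most $n_kv_k^2/2\le\log k$. Since $\log(1+a)-a/(1+a)\le a^2/2$, the subtracted term is at most $n_kv_k^2/4=(1/2-2\zeta)\log k$. Chebyshev's inequality now gives $P_0(k\text{ typical})\to1$.

The likelihood factorizes over blocks. So, given all data up to $t_{2K}$, the collections $(I_k,(\xi_{kj})_j)$ are independent across $k$. For a typical block in $(K,2K]$,
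$$\Pr(I_k=1\mid\text{data})=\frac{\pi_K\Lambda_k}{1-\pi_K+\pi_K\Lambda_k}\ge\tfrac14K^{-1+\zeta/2}.\tag{11}$$

**Step 5: a perturbed block escapes a small ball.** Let $G_k\in\mathbb R^{n_k}$ list the values of $g$ at the queries of a typical block. Given the data and $I_k=1$, this vector is Gaussian. Its covariance $\Gamma$ is block diagonal, with one block per cell. By (9),
$$\operatorname{tr}\Gamma\ge\frac{n_kv_k}{1+M_kv_k},\qquad\|\Gamma\|_{\rm op}\le M_kv_k.$$
The squared norm of the centered vector has mean $\operatorname{tr}\Gamma$ and variance at most $2M_kv_k\operatorname{tr}\Gamma$. By Anderson's inequality, a ball of given radius has the largest Gaussian mass when centered at the mean. Hence (8) and Chebyshev's inequality give, for large $k$ and every $c\in\mathbb R^{n_k}$,
$$\Pr\big(|G_k-c|^2\le(1-\zeta)n_kv_k\ \big|\ \text{data},I_k=1\big)\le\tfrac12.\tag{12}$$

**Step 6: conclusion.** Call $k$ *small* if $t_k\rho_{t_k}^2\le(1-\zeta)n_kv_k$. Let $Z$ count the blocks in $(K,2K]$ that are both small and typical.

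Covering $g$ at the end of such a block requires the event in (12), with $c$ the corresponding coordinates of $c_{t_k}$. By posterior independence, (11) and (12), the posterior probability of covering $g$ at all these times is at most $\exp(-ZK^{-1+\zeta/2}/8)$. Coverage, Step 1 and Step 3 therefore give
$$1-\alpha-o(1)\le\mathbb E_0\exp\big(-ZK^{-1+\zeta/2}/8\big)\le P_0\big(Z\le K^{1-\zeta/4}\big)+o(1).$$
Since $Z\le K$, it follows that $\mathbb E_0Z/K\le\alpha+o(1)$. Blocks are typical with probability tending to one, so
$$\frac1K\sum_{K<k\le2K}P_0(k\text{ small})\le\alpha+o(1).$$
Thus $\limsup_kP_0(k\text{ not small})\ge1-\alpha$. Finally, (8) gives
$$(1-\zeta)n_kv_k\sim(1-\zeta)\sqrt{1-4\zeta}\,\sqrt{2t_k\log\log t_k}.$$
Choosing $\zeta$ so that $(1-\zeta)\sqrt{1-4\zeta}>(1-\varepsilon)^2$ proves the theorem. ∎

In particular, when $d\ge3$, knowing a Lipschitz bound for $f^*$ with any slack does not improve even the leading constant.

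For $s>d/2$ the conclusion fails. The Hölder ball then lies in a Matérn RKHS ball, and ridge confidence ellipsoids with tuned regularization have radius $o(t^{-1/4})$; see Whitehouse et al. (2023). We claim no rate improvement when such a class is known.

## 5 Practical considerations

### 5.1 Choosing the predictions

Theorem 1(a) requires only that $m_i$ be computed before $Y_i$ is seen. Hyperparameters may therefore be refitted in any way at each step. For the ball $B_t$, this answers the question about online tuning raised by Neiswanger and Ramdas.

One fixed prior already gives guarantees at every smoothness level. Let $\Pi$ be the law of $x\mapsto W(Ax)$ on $[0,1]^d$, where $W$ is the centered GP with kernel $e^{-\|x-x'\|^2}$ and $A^d$ is an independent Gamma variable. Van der Vaart and van Zanten (2009, Theorem 3.1) show that for $f^*\in C^\beta[0,1]^d$ and all large $t$,
$$\Pi(\|g-f^*\|_\infty\le\varepsilon_t)\ge e^{-t\varepsilon_t^2},\qquad\varepsilon_t=t^{-\beta/(2\beta+d)}(\log t)^{c},\tag{13}$$
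where $c=c(\beta,d)$. Let $\tilde m_i$ be the median of the posterior predictive law of $Y_i$. Let $m_i$ be $\tilde m_i$ clipped to $[-1-\log i,\,1+\log i]$.

**Corollary 1.** *With these predictions, let $f^*\in C^\beta[0,1]^d$ and use any acquisition rule. If $\beta>d/2$, then (6) holds. If $\beta\le d/2$, then $r_t=O_P(t^{-\beta/(2\beta+d)}(\log t)^{c'})$ for a constant $c'$.*

*Proof.* We follow the information argument of Barron (1987). Let $\mathrm{KL}_i$ be the Kullback–Leibler divergence of $\mathcal N(f^*(X_i),1)$ relative to the predictive law of $Y_i$. Restrict the integral in (1) to the set in (13). The chain rule and Jensen's inequality then give
$$\sum_{i\le t}\mathbb E\,\mathrm{KL}_i=-\mathbb E\log R_t(f^*)\le\tfrac32t\varepsilon_t^2.$$
Put $\Delta_i=|\tilde m_i-f^*(X_i)|$. Pinsker's inequality for the event $\{Y_i\le\tilde m_i\}$ yields
$$\mathrm{KL}_i\ge2(\Phi(\Delta_i)-\tfrac12)^2\ge\tfrac29\min(\Delta_i^2,1).$$
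Once $1+\log i\ge\|f^*\|_\infty$, clipping gives $\delta_i^2\le4(1+\log i)^2\min(\Delta_i^2,1)$. The earlier terms are bounded, so $\mathbb EL_t=O(t\varepsilon_t^2\log^2t)$.

If $\beta>d/2$, then $\mathbb EA_\infty\le\sum_{k\ge0}2^{-k/2}\mathbb EL_{2^{k+1}}<\infty$, so (5) holds. Both claims now follow from Theorem 1(b). ∎

For $\beta\le d/2$, this is the classical minimax estimation rate up to logarithms. The procedure uses neither $\beta$ nor any norm of $f^*$. The prior also satisfies the hypothesis of Theorem 1(c).

### 5.2 Inference away from the queries

With randomized exploration, the ball also controls error over the whole domain, still without a smoothness assumption.

**Corollary 2.** *Suppose $|f^*|\le b$ and $m_i=g_i(X_i)$, where $g_i:\mathcal X\to[-b,b]$ is chosen before $X_i$ is drawn. Suppose the conditional law of $X_i$, given the past and $g_i$, is at least $\omega P$ for a probability measure $P$ and some $\omega>0$. Then, with probability at least $1-\alpha-\alpha'$, for all $t$,*
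$$\Big\|f^*-\frac1t\sum_{i\le t}g_i\Big\|_{L^2(P)}^2\le\frac{2U_t+8b^2\log(1/\alpha')}{\omega t}.$$

*Proof.* Let $Z_i=\delta_i^2/(4b^2)\in[0,1]$, and let $\bar Z_i$ be its conditional mean just before $X_i$ is drawn. Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\sum_{i\le t}(\bar Z_i/2-Z_i)$ is a supermartingale. Ville's inequality and Theorem 1(a) give
$$4b^2\sum_{i\le t}\bar Z_i\le2U_t+8b^2\log(1/\alpha')$$
for all $t$, with the stated probability. Now use $4b^2\bar Z_i\ge\omega\|f^*-g_i\|_{L^2(P)}^2$ and convexity. ∎

**Computation.** The statistics $T_t$, $H_t$ and $S_t=(S_{t-1}+e_t^2-1)^+$ update in constant time. Any choice of $j$ in either minimum preserves coverage, and the choices made in the proof attain (6). The gain from $2$ to $\sqrt2$ is asymptotic: at practical sample sizes, $\hat N_t=k+1$.

## 6 Discussion

Work since Neiswanger and Ramdas has mostly sharpened confidence sequences for a known class. Flynn and Reeb (2024) obtain tighter bands from an RKHS norm bound. Lattimore (2023) and Hu and Simchi-Levi (2026) show that the information-gain factor in such bands cannot be removed in general. Sets centered at online predictions go back to Abbasi-Yadkori et al. (2012) and were developed by Clerico et al. (2025) and Kirschner et al. (2025). Their radii use a known regret bound, whereas ours estimates the realized error.

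Estimating the error to obtain a confidence ball is due to Li (1989). He and Baraud (2004) established the $t^{-1/4}$ limit for a fixed design and a fixed sample size. Robins and van der Vaart (2006) and Aronow and Lopatto (2026) give related fixed-sample results. What is new here is validity at all times under adaptive queries, together with the exact constant and its lower bound. Our spending scheme resembles discarding in online multiple testing (Tian and Ramdas, 2021), except that our active epochs are unobserved and their number must be bounded from the data.

Three questions remain.

- **Unknown noise.** Our ball relies on the Gaussian model with the correct $\eta$. Baraud (2004) shows that relative uncertainty $\kappa$ in the variance forces a radius of order at least $\sqrt\kappa$ at distinct design points. What is the exact radius when some queries are repeated to learn $\eta$?
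- **Critical smoothness.** Theorem 2 leaves open the case $s=d/2$.
- **Almost sure size.** Our results determine the optimal radius in probability. The best almost sure limit superior is a separate question.
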